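# NEARLY MINIMAX RECURSIVE FILTERS FOR LINEAR TIME-VARYING MODELS WITH MIXED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filtering is studied for a discrete-time linear time-varying system with a $p$-dimensional state. The disturbances are uncorrelated in time. At each step their mean and covariance lie in given convex compact sets, the set of means being centrally symmetric. It is shown that one observer of order $p$, designed offline from the whole model, estimates every linear functional of the current state with worst-case mean-square error at most $4p^2+p$ times the minimax value over all Borel estimates. On a horizon $N$ the factor is also $O(p\ln(N+1))$, and in general it cannot be less than $p/2$. For the summed criterion, if the sets of means are zonoids (e.g., boxes or ellipsoids), an observer comes within the factor $2.6$ of the linear minimax filter. For nonrandom disturbances, a Kalman filter with suitable covariances achieves the factor $O(p^4)$ for all functionals and times. Under mixed uncertainty, all Kalman filters of the model can lose the factor $\sqrt N/4$ even for $p=2$.

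**Keywords:** minimax techniques, mixed uncertainty, time-varying systems, singular systems, observers, Kalman filters, Hankel operators.

## 1. INTRODUCTION

This paper deals with the price of recursiveness in minimax filtering. Pankov and Siemenikhin (2003) developed minimax estimation for linear models with *mixed uncertainty*, where both the means and the covariances of the disturbances are indeterminate. In their dynamic application, however, the means are zero. They show that the normal minimax filter is then a limit of Kalman filters, and remark that it is recursive even when it is not a Kalman filter itself. What remains of this conclusion when the uncertain means are put back?

Earlier work on recursive filters falls mainly into two groups:

a) With uncertain covariances only, a Kalman filter for the least favorable covariances is minimax in the regular case (Verdú and Poor, 1984).

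b) With bounded disturbances, optimal estimates come from set-valued observers (Shamma and Tu, 1999), whose complexity may grow with time. In the dual $\ell_1$ state-feedback problem, optimal linear solutions can have arbitrarily high order (Díaz-Bobillo and Dahleh, 1992). Filters of fixed order are therefore designed from ellipsoidal upper bounds (Bertsekas and Rhodes, 1971; Khlebnikov, 2023).

Matasov (1998) gave computable levels of nonoptimality for Kalman-type filters, including under mixed uncertainty. These levels are evaluated for each given system. For a time-invariant system with bounded disturbances and a fixed output, an a priori bound can be extracted from $H_\infty$ synthesis and the comparison of peak and energy gains by Boyd and Doyle (1987). No bound depending on the state dimension alone seems to have been known for time-varying systems.

The main contribution is such a bound. It holds under mixed uncertainty, for all times and all functionals at once, and against all nonlinear estimates. No stability, observability or regularity is assumed. The proof has three steps:

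1. A filter with unlimited memory is replaced by an observer with comparable $H_\infty$ and $H_2$ characteristics.
2. The $H_\infty$ bound is converted into a bound on the bias by a time-varying Hankel inequality.
3. The weights of the individual estimation problems are balanced by a fixed-point argument.

The word "observer" cannot be replaced by "Kalman filter of the model". Such a replacement is possible, with a larger constant, for nonrandom disturbances, but fails when random and nonrandom disturbances act together. Proofs are collected in the Appendix.

## 2. DYNAMIC MODEL WITH MIXED UNCERTAINTY

Below, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_2$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. Inequalities between symmetric matrices are understood in the semidefinite sense.

Consider the model

$$
\theta_0=\xi_0,\qquad \theta_t=a_t\theta_{t-1}+b_t\xi_t,\qquad y_t=c_t\theta_{t-1}+d_t\xi_t,\qquad t=1,\dots,N, \tag{1}
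$$

where $\theta_t\in\mathbb R^p$ and the matrices are known. The dimensions of $y_t$ and of $\xi_t$, $t\ge1$, are arbitrary. Observations of the form $A_t\theta_t+B_t\xi_t$ correspond to $c_t=A_ta_t$, $d_t=A_tb_t+B_t$.

The class $\mathcal P$ consists of all distributions of $\rho=\mathrm{col}[\xi_0,\dots,\xi_N]$ such that

$$
\mathsf E\{\xi_t\}\in\mathcal M_t,\qquad \mathsf{cov}\{\xi_t\}\in\mathcal R_t,\qquad \mathsf{cov}\{\xi_s,\xi_t\}=O\quad(s\ne t). \tag{2}
$$

The sets $\mathcal M_t$ and $\mathcal R_t$ are nonempty, convex and compact. Moreover, $\mathcal M_t=-\mathcal M_t$, and $\mathcal R_t$ consists of positive-semidefinite matrices. The model is called *deterministic* if all $\mathcal R_t=\{O\}$.

The error of a linear estimate of a scalar has the form $h^\top\rho$, where $h=\mathrm{col}[h_0,\dots,h_N]$ will be called its *error vector*. Put $|h_s|_s=\max_{m\in\mathcal M_s}h_s^\top m$. Then

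$$
\sup_{\mathcal P}\mathsf E\{(h^\top\rho)^2\}=\beta(h)^2+\sigma(h)^2,\qquad
\beta(h)=\sum_s|h_s|_s,\qquad \sigma(h)^2=\sum_s\max_{R\in\mathcal R_s}h_s^\top Rh_s. \tag{3}
$$

## 3. RECURSIVE FILTERING PROBLEM

**Definition 1.** The *minimax value* for the functional $z\in\mathbb R^p$ at time $t$ is

$$
V_t(z)=\inf_f\,\sup_{\mathcal P}\mathsf E\{(f(y_1,\dots,y_t)-z^\top\theta_t)^2\},
$$

where $f$ ranges over all Borel functions.

Thus the competing estimate may store all observations and may be designed for the single pair $(t,z)$.

**Lemma 1.** *The infimum in Definition 1 is attained by a linear estimate. Consequently, $\sqrt{V_t(\cdot)}$ is a seminorm.*

This lemma is a version of the hardest one-dimensional subproblem argument (Donoho, 1994). A proof is included for completeness.

**Definition 2.** An *observer* with gains $L=\{L_t\}$ is the filter

$$
\tilde\theta_0=0,\qquad \tilde\theta_t=a_t\tilde\theta_{t-1}+L_t(y_t-c_t\tilde\theta_{t-1}).
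$$

A *Kalman filter of the model* is an observer that is the best linear filter for (1) when the $\xi_t$ are uncorrelated, have zero means, and have some chosen covariances $Q_t\ge O$.

The error $e_t=\theta_t-\tilde\theta_t$ satisfies

$$
e_0=\xi_0,\qquad e_t=(a_t-L_tc_t)e_{t-1}+(b_t-L_td_t)\xi_t. \tag{4}
$$

Put $J_t(L,z)=\sup_{\mathcal P}\mathsf E\{(z^\top e_t)^2\}$.

**Definition 3.** An observer is *$C$-minimax* if $J_t(L,z)\le C\,V_t(z)$ for all $t=1,\dots,N$ and all $z\in\mathbb R^p$.

Throughout the paper,

$$
\omega=\min\{4p^2,\ 3p\ln(9(N+1))\}.
$$

The following theorem is the main result.

**Theorem 1.** *For every model (1), (2), the following assertions hold.*

1. *There exists an $(\omega+p)$-minimax observer.*
2. *If the model is deterministic, there exists an $\omega$-minimax observer.*
3. *If the model is given for all $t\ge1$, one sequence of gains satisfies $J_t(L,z)\le(4p^2+p)V_t(z)$ for all $t$ and $z$.*

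The constants do not involve the coefficients, the uncertainty sets, or the dimensions of the disturbances and observations. The gains do not depend on the data, but they may depend on future coefficients of the model. They are obtained from a fixed-point theorem, and no efficient algorithm for them is claimed.

In the deterministic case the result has a geometric form. Let $\mathcal X_t$ be the set of states $\theta_t$ produced by disturbances $\xi_s\in\mathcal M_s$ for which $y_1=\dots=y_t=0$. Let $\mathcal E_t$ be the set of all possible errors $e_t$.

**Corollary 1.** *For every deterministic model there is an observer such that*

$$
\mathcal X_t\subseteq\mathcal E_t\subseteq 2p\,\mathcal X_t,\qquad t=1,\dots,N.
$$

*Hence, for every seminorm and at every time, its worst-case error is at most $2p$ times that of any estimate of $\theta_t$ based on $y_1,\dots,y_t$.*

Now consider the summed criterion of Pankov and Siemenikhin (2003). Given matrices $\varphi_t$, put $x_t=\varphi_t\theta_t$ and

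$$
\mathfrak D(\tilde x)=\sup_{\mathcal P}\sum_{t=1}^N\mathsf E\{\|\tilde x_t-x_t\|^2\}.
$$

Let $\hat J$ be the minimum of $\mathfrak D$ over all *linear* non-anticipative filters, with no restriction on memory. Recall that a *zonoid* is a Hausdorff limit of linear images of cubes. Boxes and ellipsoids are zonoids.

**Theorem 2.** *Let all $\mathcal M_t$ be zonoids, and let $C>1+\pi/2$. For any $\{\varphi_t\}$ there is an observer such that the filter $\tilde x_t=\varphi_t\tilde\theta_t$ satisfies $\mathfrak D(\tilde x)\le C\hat J$. The same holds if the covariances of $\xi_1,\dots,\xi_N$ are required to coincide.*

Here the observer depends on $\{\varphi_t\}$, and the constant does not even depend on $p$.

For deterministic models it suffices to tune the covariances in the usual Kalman equations.

**Theorem 3.** *Let the model be deterministic, and let $C>\omega(\omega+1)$. Then some Kalman filter of the model is $C$-minimax. In particular, any $C>16p^4+4p^2$ is admissible for every horizon.*

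## 4. AUXILIARY INEQUALITIES

The first inequality removes the memory of a linear filter. Stack $x_1,\dots,x_N$ into a vector $x$. Write the error of a linear non-anticipative filter $F$ as $x-\tilde x=H\rho=\sum_sH_s\xi_s$.

**Lemma 2.** *Let $Q=\mathrm{diag}[Q_0,\dots,Q_N]\ge O$ satisfy $HQH^\top\le I$, and let $\lambda>1$. There is an observer whose error $\mathrm{col}[\varphi_1e_1,\dots,\varphi_Ne_N]=H'\rho$ satisfies*

$$
H'QH'^\top\le\lambda I,\qquad H_s'^\top H_s'\le\frac{\lambda}{\lambda-1}H_s^\top H_s,\quad s=0,\dots,N. \tag{5}
$$

*If all $\varphi_t$ are injective, the gains can be taken continuous in $(\varphi,F,Q)$.*

The idea comes from mixed $H_2/H_\infty$ filtering (Bernstein and Haddad, 1989; Khargonekar, Rotea and Baeyens, 1996). The construction given here covers singular models and bounds each block of columns separately.

The second inequality passes from energy to amplitude. Let $K$ be a matrix whose rows $i$ carry time labels $t(i)\in\{0,\dots,N\}$ and whose columns are grouped into blocks $s=0,\dots,N$. Denote by $k_{is}$ the part of row $i$ in block $s$, and suppose that $k_{is}=0$ for $s>t(i)$. Let $|K|$ be the matrix with entries $\|k_{is}\|$. The *corner* $\Gamma_r$ is the submatrix of $K$ with $t(i)\ge r$ and $s\le r$.

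**Lemma 3.** *The following inequality holds:*

$$
\big\|\,|K|\,\big\|\le2\max_r\|\Gamma_r\|_*. \tag{6}
$$

*If all corners have norm at most $1$ and rank at most $p$, then $\big\|\,|K|\,\big\|^2\le\omega$.*

In the time-invariant case, (6) is the classical bound on the $\ell_1$ norm of an impulse response by twice the sum of its Hankel singular values (Boyd and Doyle, 1987; Glover, Curtain and Partington, 1988). The proof adapts the idea of testing the Hankel operator on its diagonal. What makes this possible without time invariance is the use of two different clocks for the input and the output.

The constant $2$ is sharp. For $k_{ts}=q^{t-s}$ with $0<q<1$, the left side of (6) tends to $1/(1-q)$ as $N\to\infty$, while $\|\Gamma_r\|_*\le1/(1-q^2)$.

## 5. PARTICULAR CASES AND LOWER BOUNDS

**Example 5.1.** (*The factor must grow with the dimension*). Let $N=1$ and $\theta_1=\theta_0\in[-1,1]^p$. For each $\tau\in\{\pm1\}^p$, observe $y^\tau=\tau^\top\theta_0+\xi^\tau$, where $\xi^\tau$ is nonrandom and $|\xi^\tau|\le1$. Clearly, $0<V_1(z)\le1$ for $z\in\{\pm1\}^p$.

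Any observer has the form $\tilde\theta_1=\sum_\tau l_\tau y^\tau$. Put $G=\sum_\tau l_\tau\tau^\top$. For $z\in\{\pm1\}^p$,

$$
\sqrt{J_1(L,z)}\ge|z^\top(G-I)z|+\sum_\tau|z^\top l_\tau|.
$$

Average over $z$. By the Khintchine inequality with the best constant (Szarek, 1976), the mean of $|z^\top l|$ is at least $\|l\|/\sqrt2$. Also, $|\mathrm{tr}\,G|\le\sqrt p\sum_\tau\|l_\tau\|$. The average of the right side is therefore at least

$$
|\mathrm{tr}\,G-p|+|\mathrm{tr}\,G|/\sqrt{2p}\ \ge\ \sqrt{p/2}.
$$

So no observer is $C$-minimax with $C<p/2$.

Thus the best constant in Theorem 1 is determined up to a factor of order $\min\{p,\ln(N+1)\}$. Its exact order for unrestricted horizons, between $p$ and $p^2$, remains open.

**Example 5.2.** (*Failure of Kalman filters under mixed uncertainty*). Let $\theta_0=0$, $\xi_t=\mathrm{col}[u_t,w_t]$, and

$$
\theta_t=\mathrm{col}[u_t,\ u_1+\dots+u_t],\qquad y_t=u_t+w_t.
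$$

Here $\{u_t\}$ is a standard white noise, and $w_t$ is nonrandom with $|w_t|\le N^{-1/4}$. The coefficients are time-invariant, $c_t=O$, and the two rows of $b_t$ coincide. Hence every Kalman filter of the model has gains $L_t=k_t\,\mathrm{col}[1,1]$. This remains true if a regularizing white noise is added to $y_t$, and for limits of such filters.

Let $z_1,z_2$ be the coordinate vectors. The observer with gains $\mathrm{col}[1,0]$ shows that $V_t(z_1)\le N^{-1/2}$ and $V_N(z_2)\le N$. For a Kalman filter,

$$
J_t(L,z_1)\ge(1-k_t)^2,\qquad J_N(L,z_2)\ge N^{-1/2}\Big(\sum_t|k_t|\Big)^2.
$$

Either some $k_t\le1/2$, or all $k_t>1/2$. In both cases the filter is not $C$-minimax for any $C<\sqrt N/4$. By Theorem 1, this model has an $18$-minimax observer.

The summed criterion behaves in the same way. Take $x_t=N^{-1/4}u_t$, and append the coordinate $N^{-1/2}(u_1+\dots+u_N)$ at $t=N$. The gains $\mathrm{col}[1,0]$ give $\mathfrak D\le2$. With $\bar k=N^{-1}\sum_tk_t$, every Kalman filter gives

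$$
\mathfrak D\ge N^{-1/2}\sum_t(1-k_t)^2+N^{-3/2}\Big(\sum_t|k_t|\Big)^2\ge\sqrt N\,[(1-\bar k)^2+\bar k^2]\ge\sqrt N/2.
$$

## APPENDIX

The proofs of Lemmas 1 and 2 apply unchanged when $\theta_t$ and $\xi_t$ lie in Euclidean spaces whose dimensions depend on $t$.

### Proof of Lemma 1

Write $\mathrm{col}[y_1,\dots,y_t]=\Psi\rho$. The error vectors of linear estimates form an affine space parallel to $\mathrm{im}[\Psi^\top]$. The function (3) is the square of a seminorm, so it attains its minimum on this space at some $h$. Put $\beta=\beta(h)$ and $\sigma=\sigma(h)$.

The subdifferential of (3) at $h$ consists of the vectors $2(\beta m+Rh)$, where

- $m\in\prod_s\mathcal M_s$ and $h^\top m=\beta$;
- $R=\mathrm{diag}[R_0,\dots,R_N]$, $R_s\in\mathcal R_s$, and $h^\top Rh=\sigma^2$.

By optimality, for one such pair,

$$
\beta\Psi m+\Psi Rh=0. \tag{7}
$$

We construct a mixture of two distributions from $\mathcal P$ under which $e=h^\top\rho$ satisfies

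$$
\mathsf E\{e^2\}=\beta^2+\sigma^2,\qquad \mathsf E\{e\mid\Psi\rho\}=0.
$$

Since $z^\top\theta_t-e$ is a function of the observations, no Borel estimate then has risk below $\beta^2+\sigma^2$.

Let $\varepsilon=\pm1$ with equal probabilities. If $\beta\sigma=0$, take $\rho=\varepsilon m+\eta$, where $\eta\sim N(0,R)$ is independent of $\varepsilon$. By (7), the centered variable $e$ is independent of $\Psi\rho$.

If $\beta\sigma>0$, put $\alpha=(1+\beta^2/\sigma^2)^{1/2}$. Let $w\in\{\pm\alpha\}$ satisfy $\mathsf E\{w\mid\varepsilon\}=\varepsilon$, and put

$$
\zeta=\sigma^2(\varepsilon-w)/\beta,\qquad \rho=\varepsilon m+\zeta Rh/\sigma^2+\eta,
$$

where $\eta\sim N(0,R-Rhh^\top R/\sigma^2)$ is independent of $(\varepsilon,w)$. Given $\varepsilon$, the variable $\zeta$ has mean $0$ and variance $\sigma^2$. Thus $\rho$ has conditional mean $\varepsilon m$ and conditional covariance $R$.

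Furthermore, $e=\varepsilon\beta+\zeta$, and (7) gives $\Psi\rho=w\Psi m+\Psi\eta$. Direct computation gives $\mathsf E\{e\}=\mathsf E\{ew\}=0$. Since $w$ takes only two values, $\mathsf E\{e\mid w,\eta\}=0$, as required. ∎

### Proof of Lemma 2

Write $\tilde x=\sum_sF_sy_s$. Let $\Phi_s$ be the matrix with $\varphi_s$ in the $s$-th block of rows and zeros elsewhere, with $\varphi_0=O$ and $\Phi_0=O$. Define

$$
Z_N=\Phi_N,\qquad Z_{s-1}=\Phi_{s-1}+Z_sa_s-F_sc_s.
$$

Backward substitution of (1) gives $H_0=Z_0$ and $H_s=Z_sb_s-F_sd_s$ for $s\ge1$. The blocks of rows with index $t<s$ vanish in $F_s$, $Z_s$ and $H_s$.

For $s=-1,\dots,N$, put

$$
X_s=\lambda I-\sum_{r>s}H_rQ_rH_r^\top\ge(\lambda-1)I,\qquad \|u\|_{(s)}^2=u^\top X_s^{-1}u.
$$

Choose the gains

$$
L_s=(Z_s^\top X_s^{-1}Z_s)^+Z_s^\top X_s^{-1}F_s,
$$

where $^+$ denotes the pseudoinverse. If $\varphi_s$ is injective, so is $Z_s$, which proves the continuity claim.

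We have $Z_sL_s=P_sF_s$, where $P_s$ projects onto $\mathrm{im}[Z_s]$ orthogonally with respect to $\|\cdot\|_{(s)}$. Put $v_s=(Z_sa_s-F_sc_s)e_{s-1}$ for $1\le s\le N$, and $v_0=v_{N+1}=0$. By (4),

$$
\Phi_se_s+v_{s+1}=Z_se_s=P_s(v_s+H_s\xi_s),\qquad s=0,\dots,N,
$$

with $P_0=I$. The vector $v_{s+1}$ is supported on the blocks $t>s$, and $X_s$ acts as $\lambda I$ on the remaining blocks. Therefore

$$
\lambda^{-1}\|\varphi_se_s\|^2+\|v_{s+1}\|_{(s)}^2\le\|v_s+H_s\xi_s\|_{(s)}^2. \tag{8}
$$

Let $\xi_s=Q_s^{1/2}w_s$. Since $X_s=X_{s-1}+H_sQ_sH_s^\top$, the right side of (8) is at most $\|v_s\|_{(s-1)}^2+\|w_s\|^2$. Summing over $s$ gives $\|H'Q^{1/2}w\|^2\le\lambda\|w\|^2$. This is the first inequality in (5).

Now let $\xi_r$ be the only nonzero input. Then $v_r=0$, and the right side of (8) at $s=r$ is at most $\|H_r\xi_r\|^2/(\lambda-1)$. For $s>r$ it is at most $\|v_s\|^2_{(s-1)}$. Summing over $s\ge r$ gives the second inequality. ∎

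### Proof of Lemma 3

It suffices to bound

$$
S=\sum_{i,s}g_if_s\|k_{is}\|
$$

for unit vectors $f,g$ with positive entries.

Partition $[0,1]$ into consecutive intervals $I_s$ of lengths $f_s^2$, in the order of increasing $s$. Partition it again into intervals $I_i'$ of lengths $g_i^2$, in the order of nondecreasing $t(i)$. For $u\in[0,2]$, let $\ell_{is}(u)$ be the length of $I_s\cap(u-I_i')$. Then

$$
\sum_i\ell_{is}\le f_s^2,\qquad \sum_s\ell_{is}\le g_i^2,\qquad \int_0^2\ell_{is}(u)\,du=f_s^2g_i^2.
$$

Let $U(u)$ be the matrix with blocks

$$
\frac{\ell_{is}(u)}{f_sg_i}\cdot\frac{k_{is}}{\|k_{is}\|},
$$

a block being zero when $k_{is}=0$. The Cauchy–Schwarz inequality and the first two relations above give $\|U(u)\|\le1$.

The matrix $U(u)$ is supported in a single corner. Indeed, take a nonzero block $(j,r)$ with the largest column index $r$, and any other nonzero block $(i,s)$. If $s=r$, then $t(i)\ge r$ by triangularity. If $s<r$, then $I_j'$ precedes or equals $I_i'$, because reflection reverses order. So again $t(i)\ge t(j)\ge r$.

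By duality of the spectral and nuclear norms,

$$
\sum_{i,s}\frac{\ell_{is}(u)}{f_sg_i}\|k_{is}\|=\mathrm{tr}[U(u)^\top K]\le\max_r\|\Gamma_r\|_*.
$$

Integration over $[0,2]$ proves (6). Under the norm and rank assumptions, it gives $S^2\le4p^2$.

For the logarithmic bound, put

$$
\tau_r=f_r^2+\sum_{t(i)=r}g_i^2+\frac1{N+1},\qquad T_{st}=\sum_{r=s}^t\tau_r.
$$

Since $\sum_r\tau_r=3$,

$$
\sum_{s\le t(i)}T_{s,t(i)}\|k_{is}\|^2=\sum_r\tau_r\|\Gamma_r\|_2^2\le3p.
$$

Also,

$$
\sum_{s\le t(i)}\frac{f_s^2g_i^2}{T_{s,t(i)}}\le\sum_sf_s^2\sum_{t\ge s}\frac{\tau_t}{T_{st}}\le1+\ln(3(N+1))\le\ln(9(N+1)).
$$

The Cauchy–Schwarz inequality now gives $S^2\le3p\ln(9(N+1))$. ∎

### Proof of Theorem 1

**Step 1. Removal of exactly known directions.** Let $\mathcal D_t$ be the span of $\mathcal M_t$ and of the images of all $R\in\mathcal R_t$. Almost surely $\xi_t\in\mathcal D_t$, so we regard $\mathcal D_t$ as the input space. On $\prod_t\mathcal D_t$, the function (3) is the square of a norm. Define

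$$
\mathcal N_0=\mathcal D_0,\qquad \mathcal N_t=\{a_t\theta+b_t\xi:\ \theta\in\mathcal N_{t-1},\ \xi\in\mathcal D_t,\ c_t\theta+d_t\xi=0\}.
$$

On $\mathcal N_{t-1}\times\mathcal D_t$, the class of $a_t\theta+b_t\xi$ modulo $\mathcal N_t$ is a linear function of $c_t\theta+d_t\xi$. Hence there are gains $L^0$ whose observer $\tilde\theta^0$ has errors $e_t^0\in\mathcal N_t$.

Consider the model with state $e_t^0\in\mathcal N_t$ and observation

$$
y_t-c_t\tilde\theta^0_{t-1}=c_te^0_{t-1}+d_t\xi_t.
$$

The old and new observations are non-anticipative linear functions of each other, and $\theta_t-e_t^0$ is known at time $t$. So the minimax values are unchanged. By (4), an observer $L$ for the new model has the same errors as the observer $L^0+L$ for the old one.

We may therefore assume that the state spaces have dimensions at most $p$ and that:

(A) *Every state at time $t$ is produced by some input for which $y_1=\dots=y_t=0$.*

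By (A), no linear estimate of a nonzero functional has zero error vector. Lemma 1 then shows that $\sqrt{V_t}$ is a norm.

**Step 2. Weighted family of problems.** Fix $\epsilon\in(0,1)$. Choose a finite family of pairs $(t(i),z_i)$, $i\in\mathcal I$, with $V_{t(i)}(z_i)=1$. Choose it so that, for each $t$, the convex hull of the vectors $\pm z_i$ with $t(i)=t$ contains the ball $\{\sqrt{V_t}\le1-\epsilon\}$.

Fix optimal linear estimates for these pairs, with error vectors $h_i=\mathrm{col}[h_{i0},\dots,h_{iN}]$. Thus $\beta(h_i)^2+\sigma(h_i)^2=1$.

Let $\mu$ be a probability vector on $\mathcal I$ with positive entries. Let $\varphi_t$ have rows $\sqrt{\mu_i}\,z_i^\top$, $t(i)=t$. These matrices are injective. The chosen estimates, multiplied by $\sqrt{\mu_i}$, form a non-anticipative filter whose error matrix $H$ has rows $\sqrt{\mu_i}\,h_i^\top$.

For $\delta\in(0,1)$, put

$$
n_{is}=|h_{is}|_s+\delta,\qquad n_i=\sum_sn_{is},\qquad
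W_s=\delta I+\sum_i\mu_i\frac{n_i}{n_{is}}h_{is}h_{is}^\top,\qquad Q_s=W_s^{-1}.
$$

By the Cauchy–Schwarz inequality, $\|H\rho\|^2\le\sum_s\xi_s^\top W_s\xi_s$. Hence $HQH^\top\le I$. The numbers $\nu_s=\max_{m\in\mathcal M_s}m^\top W_sm$ satisfy

$$
\sum_s\nu_s\le\sum_i\mu_in_i^2+O(\delta)=\sum_i\mu_i\beta(h_i)^2+O(\delta). \tag{9}
$$

Here and below, $O(\delta)$ is uniform in $\mu$.

Lemma 2 provides an observer $L(\mu)$ that is continuous in $\mu$. Let $h_i'$ be its error vector for the pair $(t(i),z_i)$.

**Step 3. Bias and variance.** The matrix $K=H'Q^{1/2}$ has blocks $k_{is}=\sqrt{\mu_i}\,Q_s^{1/2}h'_{is}$, and $\|K\|^2\le\lambda$. Its corners have rank at most $p$, because inputs up to time $r$ affect the errors at times $t\ge r$ only through $e_r$.

Since $|h'_{is}|_s\le\sqrt{\nu_s}\,\|Q_s^{1/2}h'_{is}\|$, Lemma 3 gives

$$
\sum_i\mu_i\beta(h_i')^2\le\sum_i\Big(\sum_s\|k_{is}\|\sqrt{\nu_s}\Big)^2\le\lambda\omega\sum_s\nu_s. \tag{10}
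$$

Next, fix $s$ and put

$$
S'=H_s'^\top H_s'=\sum_i\mu_ih'_{is}h_{is}'^\top,\qquad \kappa_i=h_{is}'^\top(S')^+h'_{is}.
$$

Then $h'_{is}h_{is}'^\top\le\kappa_iS'$ and $\sum_i\mu_i\kappa_i=\mathrm{rank}\,S'\le p$. By (5),

$$
\sum_i\mu_i\max_{R\in\mathcal R_s}h_{is}'^\top Rh'_{is}
\le p\max_{R\in\mathcal R_s}\mathrm{tr}[RS']
\le\frac{p\lambda}{\lambda-1}\sum_i\mu_i\max_{R\in\mathcal R_s}h_{is}^\top Rh_{is}. \tag{11}
$$

Take $\lambda=1+p/\omega$, so that $\lambda\omega=p\lambda/(\lambda-1)=\omega+p$. Write $r_i(\mu)=J_{t(i)}(L(\mu),z_i)$. Summing (11) over $s$ and using (9) and (10), we obtain

$$
\sum_i\mu_ir_i(\mu)\le C+O(\delta) \tag{12}
$$

with $C=\omega+p$. In the deterministic case the variance terms vanish, and $\lambda=1+\delta$ gives (12) with $C=\omega$.

**Step 4. Balancing the weights.** Let $\Delta$ be the set of probability vectors with all $\mu_i\ge\delta/|\mathcal I|$. Send $\mu\in\Delta$ to the Euclidean projection of $\mu+r(\mu)$ onto $\Delta$. By Brouwer's theorem, this continuous map has a fixed point $\mu^*$. It satisfies

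$$
\sum_i\mu_ir_i(\mu^*)\le\sum_i\mu_i^*r_i(\mu^*)\qquad\forall\,\mu\in\Delta.
$$

Taking the vertices of $\Delta$ and using (12), we get $(1-\delta)r_i(\mu^*)\le C+O(\delta)$ for every $i$. Since $\sqrt{J_t(L,\cdot)}$ is a seminorm,

$$
J_t(L(\mu^*),z)\le\frac{C+O(\delta)}{(1-\delta)(1-\epsilon)^2}\,V_t(z)\qquad\forall\,t,z.
$$

Choose first $\epsilon$ and then $\delta$ small. This gives a $C'$-minimax observer for every $C'>C$.

**Step 5. Passage to the limit.** For $C'\le C+1$, these observers have uniformly bounded linear maps $\rho\mapsto e_t$. For inputs with $y_1=\dots=y_{t-1}=0$, we have $e_{t-1}=\theta_{t-1}$. By (A), the pair $(\theta_{t-1},\xi_t)$ can then be arbitrary.

Equation (4) therefore shows that $L_t$ is uniformly bounded on $\mathrm{im}[c_t\ \ d_t]$. Setting $L_t$ equal to zero on the orthogonal complement of this space changes no error. A convergent subsequence of gains, as $C'\downarrow C$, proves assertions 1 and 2.

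The reduction in Step 1 does not depend on $N$. Since $C\le4p^2+p$, the bound on $L_t$ can also be taken independent of $N$. A diagonal subsequence as $N\to\infty$ proves assertion 3. ∎

### Proof of Corollary 1

Zero observations give $\tilde\theta_t=0$, so $\mathcal X_t\subseteq\mathcal E_t$. Both sets are convex, compact and symmetric.

Apply (7) with $R=O$. If $V_t(z)>0$, the input $m$ produces zero observations and the value $z^\top\theta_t=h^\top m=\sqrt{V_t(z)}$. Thus $\sqrt{V_t(z)}\le\max_{\theta\in\mathcal X_t}z^\top\theta$, which also holds when $V_t(z)=0$.

The support function of $\mathcal E_t$ is $\sqrt{J_t(L,\cdot)}$. So assertion 2 of Theorem 1 gives $\mathcal E_t\subseteq2p\,\mathcal X_t$.

Finally, the states $\pm\theta\in\mathcal X_t$ arise from the same observations. In any seminorm, every estimate therefore has error at least the seminorm of $\theta$ at one of them. ∎

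### Proof of Theorem 2

We use the following form of the little Grothendieck inequality (Rietz, 1974; Nesterov, 1998). For every $k\times k$ matrix $G\ge O$ there is a diagonal matrix $\Lambda\ge G$ such that

$$
\mathrm{tr}\,\Lambda\le\frac\pi2\max_{u\in[-1,1]^k}u^\top Gu.
$$

Let $H$ be the error matrix of a linear minimax filter. It exists because $\sqrt{\mathfrak D}$ is a seminorm of $H$, and $H$ ranges over a finite-dimensional affine space. Then $\hat J=B+S$, where

$$
B=\max_m\|Hm\|^2,\qquad S=\max_R\sum_s\mathrm{tr}[H_sR_sH_s^\top],
$$

and the maxima are over feasible means and covariances.

If $\hat J=0$, each $H_s$ vanishes on $\mathcal M_s$ and on the images of all feasible $R_s$. Lemma 2 with $Q=O$ gives an observer with the same property. Suppose that $\hat J>0$.

Given $\epsilon>0$, choose matrices $D_s$ such that

$$
\mathcal M_s\subseteq D_s[-1,1]^{k_s}\subseteq(1+\epsilon)\mathcal M_s,
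$$

and put $D=\mathrm{diag}[D_0,\dots,D_N]$. There is a positive-definite diagonal matrix $\Lambda\ge D^\top H^\top HD$ with

$$
\mathrm{tr}\,\Lambda\le\frac\pi2(1+\epsilon)^2B+\epsilon.
$$

The block-diagonal matrix $Q=D\Lambda^{-1}D^\top$ satisfies $HQH^\top\le I$. Apply Lemma 2.

Every feasible mean has the form $m=Du$ with $u$ in the cube. Hence $\|H'm\|^2\le\lambda\,u^\top\Lambda u\le\lambda\,\mathrm{tr}\,\Lambda$. By (5), for each fixed sequence of covariances the variance term increases by a factor of at most $\lambda/(\lambda-1)$. Therefore

$$
\mathfrak D(\tilde x)\le\lambda\Big(\frac\pi2(1+\epsilon)^2B+\epsilon\Big)+\frac\lambda{\lambda-1}S.
$$

For $\lambda=1+2/\pi$, the right side tends to $(1+\pi/2)\hat J$ as $\epsilon\downarrow0$. The argument applies equally when the covariances are required to coincide. ∎

### Proof of Theorem 3

Make the reduction of Step 1 in the proof of Theorem 1. It preserves the span of the observations up to each time, and hence the errors of best linear estimates. Define $h_i$, $H$, $Q$ and $\nu_s$ as in Step 2, but now use the Kalman filter for the covariances $Q_s$. In the original model, these covariances are extended by zero on $\mathcal D_s^\perp$.

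Identify a vector $h$ with the functional $h^\top\rho$, and use the inner product $h^\top Q\bar h$. Let $\mathcal Y_t$ be the span of the coordinates of $y_1,\dots,y_t$. Let $\Pi_t$ be the orthogonal projector onto $\mathcal Y_t$, with $\Pi_0=O$. The error vectors of the Kalman filter are

$$
h_i'=(I-\Pi_{t(i)})h_i=(I-\Pi_N)h_i+(\Pi_N-\Pi_{t(i)})h_i.
$$

They are continuous in $\mu$. Accordingly, $K=H'Q^{1/2}=K_1+K_2$, where $K_1K_2^\top=O$ and $\|K_1\|\le\|HQ^{1/2}\|\le1$.

Express $K_2$ in an orthonormal basis adapted to $\mathcal Y_1\subseteq\dots\subseteq\mathcal Y_N$. Row $i$ has nonzero entries only in the blocks $\mathcal Y_r\ominus\mathcal Y_{r-1}$ with $r>t(i)$. After reversal of time, $K_2$ has the form required in Lemma 3. Its corners have the rows

$$
\sqrt{\mu_i}\,(\Pi_N-\Pi_j)h_i,\qquad t(i)\le j,
$$

for $j=0,\dots,N-1$. Each corner is a compression of $HQ^{1/2}$, so its norm is at most $1$. This is the easy half of the distance formula of Arveson (1975).

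Each corner also has rank at most $p$. Indeed, the functionals $h_i$ with $t(i)\le j$ depend only on $\xi_0,\dots,\xi_j$. Let $h$ be any functional of these inputs that is orthogonal to the coordinates of $(I-\Pi_j)\theta_j$; this imposes at most $p$ conditions. Then $(I-\Pi_j)h$ is orthogonal to $\mathcal Y_j$, to $\theta_j$, and to $\xi_{j+1},\dots,\xi_N$. By (1) it is orthogonal to $\mathcal Y_N$, so $(\Pi_N-\Pi_j)h=0$.

Lemma 3 gives $\|K_2\|^2\le\big\|\,|K_2|\,\big\|^2\le\omega$. Hence $\|K\|^2\le1+\omega$.

A Kalman filter is an observer, so (10) holds with $1+\omega$ in place of $\lambda$. The variance terms vanish, and we obtain (12) with the constant $\omega(\omega+1)$. Step 4 in the proof of Theorem 1 completes the argument. ∎
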